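\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\median}{median}
\DeclareMathOperator{\polylog}{polylog}

\title{A Short Proof of the Two Round Bound for Super-Additive\\
Function Sums in the Coordinator Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the coordinator model, $s$ servers hold non-negative vectors with sum
$x\in\R^n$, and a coordinator wants a $1\pm\eps$ approximation to
$\sum_i f(x_i)$. Esfandiari, Kacham, Mirrokni, Woodruff and Zhong (STOC 2024)
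defined a parameter $c_f[s]$ and showed that, if $f$ is non-negative,
super-additive and ``approximately invertible'', then two rounds and
$c_f[s]/\eps^2$ communication suffice, up to polylogarithmic factors and
factors depending on the invertibility parameters.

We give a short, self-contained proof of this theorem with a better bound. For
every non-negative super-additive $f$ with finite $c_f[s]$, a two round
protocol with shared randomness succeeds with probability $9/10$ using
$O(c_f[s]\log^2 n/\eps^2)$ words. The hidden constant is absolute. The
coordinator ranks the coordinates by medians of ordinary importance sampling
estimates, queries the top of the ranking, and outputs an order statistic. The
analysis uses only the Cauchy--Schwarz, Markov and Chebyshev inequalities and
the median trick.
\end{abstract}

\tableofcontents

\section{Introduction}
When a dataset is spread over many machines, the cost of computing a statistic
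is often dominated by communication. The \emph{coordinator model} isolates this
cost. There are $s$ servers, server $j$ holds a vector $x(j)\in\R^n_{\ge0}$,
and each server can talk only to a coordinator who holds no data. In a round,
every server sends the coordinator a message, and the coordinator may then
reply to each of them. All parties share a random string. In the \emph{sum
approximation} problem, a function $f:\R_{\ge0}\to\R_{\ge0}$ is known to
everyone, and the coordinator must output a $1\pm\eps$ approximation to
\[
  F=\sum_{i=1}^n f(x_i),\qquad\text{where } x=x(1)+\cdots+x(s).
\]

The best studied case is the frequency moment $F_k$, where $f(y)=y^k$. Cormode,
Muthukrishnan and Yi \cite{CMY11} gave the first protocols. For $k\ge2$,
Woodruff and Zhang \cite{WZ12} obtained an upper bound of
$s^{k-1}\polylog(n)/\eps^{\Theta(k)}$ bits and a lower bound of
$\Omega(s^{k-1}/\eps^2)$ bits. Kannan, Vempala and Woodruff \cite{KVW14}
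studied general $f$; for $F_k$, their general protocol has the right dependence
on $\eps$ but loses a factor of $s$. Esfandiari, Kacham, Mirrokni, Woodruff and
Zhong \cite{EKM24} closed the gap up to polylogarithmic factors. They defined
$c_f[s]$ as the least number such that
\begin{equation}\label{eq:cf}
  f(y_1+\cdots+y_s)\le\frac{c_f[s]}{s}
  \Big(\sqrt{f(y_1)}+\cdots+\sqrt{f(y_s)}\Big)^2
  \quad\text{for all }y_1,\dots,y_s\ge0.
\end{equation}
Their main theorem assumes that $f$ is \emph{super-additive}, meaning
$f(y+z)\ge f(y)+f(z)$, and \emph{approximately invertible}: for some
$\theta,\theta',\theta''>1$ and all $y$, we have $f(\theta'y)\ge\theta f(y)$
and $f(y/(4\sqrt\theta\,\theta'))\ge f(y)/\theta''$. It gives a two round
protocol that succeeds with probability $9/10$ and uses
\begin{equation}\label{eq:old}
  O\Big(\frac{c_f[s]}{\eps^2}\cdot c_f[AB]\,AB\,\sqrt\theta\,(\theta'')^3\log^4n
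  +\frac{s}{\eps^2}\,(\theta'')^4\log^2n\Big)
\end{equation}
words, where $A,B=O(\log(s\theta'')/\log\theta)$. For each coordinate, the
proof classifies the servers as large, small, ignorable or intermediate. It
then arranges the intermediate servers in an $A\times B$ grid of buckets,
separates good buckets from bad ones, and estimates the size of each good
bucket.

Huang, Xiong, Zhu and Wei \cite{HXZW25} found a much simpler protocol for $F_k$
with $k\ge2$, and it is the simplest earlier proof that we know for that case.
They start from a sampling algorithm for $\ell_2$ heavy hitters. To handle
$k>2$ they delete the local entries below a global threshold and compare the
$\ell_2$ and $\ell_k$ norms of what remains. They run $O(\log n)$ guesses of
the threshold in parallel, and finally apply the recursive sketching theorem of
Braverman and Ostrovsky \cite{BO13}. Related sampling methods give $\ell_k$
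samplers for distributed streams \cite{LSW25} and near-optimal protocols for
$1<k<2$ \cite{WXZ26}. These results concern powers, and for general $f$ we know
of no proof besides the original one. This leaves two questions.
\begin{center}
\textbf{Question 1:} Is there a short and self-contained proof for general $f$?

\medskip
\textbf{Question 2:} Must the communication depend on $\theta,\theta',\theta''$?
\end{center}

\subsection{Our Results}
One argument answers both questions.

\begin{theorem}[Informal, Theorem~\ref{thm:main}]
Let $f$ be non-negative and super-additive with $c_f[s]<\infty$, and let the
servers hold non-negative vectors. There is a two round protocol with shared
randomness that outputs a $1\pm\eps$ approximation to $\sum_if(x_i)$ with
probability at least $9/10$ and always uses $O(c_f[s]\log^2n/\eps^2)$ words.
The hidden constant is absolute.
\end{theorem}

This implies the bound \eqref{eq:old}; see Table~\ref{tab:results}. For
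$s\ge2$, every such $f$ is approximately invertible with \emph{some}
parameters, so the gain is that the bound no longer depends on them. For
example, $f(y)=y^k$ forces $\theta''\ge4^k$, whereas our protocol for $F_k$,
$k\ge2$, uses $O(s^{k-1}\log^2n/\eps^2)$ words with a constant independent of
$k$ (Corollary~\ref{cor:fk}). The communication bound of \cite{EKM24} for
higher-order correlations also follows (Corollary~\ref{cor:corr}).
Appendix~\ref{app:bits} converts words to bits. We do not revisit the other
results of \cite{EKM24}.

\begin{table}[t]
\centering
\begin{tabular}{lll}\toprule
Source & Functions & Words of communication\\\midrule
\cite{EKM24} & super-additive, approximately invertible
  & the bound \eqref{eq:old}\\
\cite{HXZW25} & $y^k$ for constant $k\ge2$
  & $s^{k-1}\polylog(n)/\eps^2$\\
Theorem~\ref{thm:main} & super-additive, $c_f[s]<\infty$
  & $O(c_f[s]\log^2n/\eps^2)$\\\bottomrule
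\end{tabular}
\caption{Two round protocols for non-negative $f$ and non-negative inputs.}
\label{tab:results}
\end{table}

\subsection{Our Techniques}
\paragraph{From Sums to Heavy Coordinates.}
Make $2m$ copies of each coordinate, for $m=\Theta(1/\eps^2)$. Give each copy
of $i$ the weight $f(x_i)/u$, where $u$ is a shared uniform random number of
its own. The $m$-th largest weight is then about $2F$, and the total weight is
$O(mF\log n)$. So it suffices to solve a single heavy hitters problem. This
step is standard. The scaling is that of priority sampling \cite{DLT07} and
precision sampling \cite{AKO11}, and the order statistic is analyzed as in the
distinct elements algorithm of \cite{BJKST02}.

\paragraph{Finding the Heavy Coordinates.}
We keep the outline of \cite{EKM24}. Each server samples coordinates in
proportion to their local weights. The coordinator forms underestimates
$\hat x_i\le x_i$ and queries the coordinates that look heaviest. In place of
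their buckets we use the Horvitz--Thompson estimator \cite{HT52}, which divides
each sampled value by its sampling rate, followed by a median. For $f(y)=y^2$
this is essentially the $\ell_2$ algorithm of \cite{HXZW25}.

For other $f$ this estimator can have enormous variance. A local value $y_j$
sampled at rate $p_j$ contributes about $y_j^2/p_j$, which for $f(y)=y^3$ is
unbounded as $y_j\to0$. Our observation is that the protocol need not do
anything about this. Markov's inequality controls the upper tail. For the lower
tail we cap each sample's contribution at a level $t$, \emph{in the analysis
only}. The capped estimator has mean
\[
  \mu=\sum_j\min(y_j,\,tp_j)
\]
and variance at most $t\mu$. Everything therefore reduces to the inequality
$\mu\ge16t$ for a heavy coordinate and a suitable $t$
(Lemma~\ref{lem:key}). We prove it by Cauchy--Schwarz over the capped servers,
adapting the step that \cite{EKM24} use to show that the largest coordinate is
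sampled at least once. Since no party needs to know $t$, there is nothing to
bucket, delete or guess.

\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. As in \cite{EKM24}, a word
holds an index or a real number. Throughout, $f:\R_{\ge0}\to\R_{\ge0}$ is
super-additive and not identically zero, and
\[
  \kappa=c_f[s]/s
\]
is finite. Super-additivity makes $f$ non-decreasing with $f(0)=0$. Padding
\eqref{eq:cf} with zeros gives
\begin{equation}\label{eq:sqrt}
  \sqrt{f(y_1+\cdots+y_\ell)/\kappa}\le\sqrt{f(y_1)}+\cdots+\sqrt{f(y_\ell)}
  \qquad\text{whenever }\ell\le s,
\end{equation}
and the case $\ell=1$ shows that $\kappa\ge1$. Every positive multiple of $f$
has these properties with the same $\kappa$. We also use the following standard
consequence of Hoeffding's inequality.

\begin{fact}[Median trick]\label{fact:median}
Let $R$ be odd. If each of $R$ independent random variables lies in an interval
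$I$ with probability at least $3/4$, then their median lies in $I$ with
probability at least $1-e^{-R/8}$.
\end{fact}

\subsection{Uniform Random Variables}
\begin{lemma}\label{lem:scale}
Let $a_1,\dots,a_n\ge0$ have sum $F>0$. Let $0<\eps\le1/2$ and
$m=\lceil400/\eps^2\rceil$, and let $M\ge2mn$ be an integer. For
$(i,\ell)\in[n]\times[2m]$ put $w_{i,\ell}=a_i/u_{i,\ell}$, where the
$u_{i,\ell}$ are pairwise independent and uniform on $\{1/M,2/M,\dots,1\}$.
With probability at least $47/50$, both of the following hold:
\begin{enumerate}
\item[(a)] the $m$-th largest $w_{i,\ell}$ lies in $[2(1-\eps)F,\,2(1+\eps)F]$;
\item[(b)] $\sum_{i,\ell}w_{i,\ell}<100\,mF\ln(eM)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $t\ge F$, let $Z_t$ count the pairs with $w_{i,\ell}\ge t$. Since
$\Pr[w_{i,\ell}\ge t]=\lfloor Ma_i/t\rfloor/M$,
\[
  2mF/t-1\le\E Z_t\le2mF/t\qquad\text{and}\qquad\Var Z_t\le\E Z_t\le2m.
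\]
For $t_\pm=2(1\pm\eps)F$ this gives $\E Z_{t_-}\ge m+\eps m/2$ and
$\E Z_{t_+}\le m-\eps m/2$. By Chebyshev's inequality, each of the events
$Z_{t_-}<m$ and $Z_{t_+}\ge m$ has probability at most $8/(\eps^2m)\le1/50$. If
neither occurs, then (a) holds. Finally,
$\E[1/u_{i,\ell}]=\sum_{h=1}^M1/h\le\ln(eM)$, so by Markov's inequality (b)
fails with probability at most $1/50$.
\end{proof}

\section{Sum Approximation in Two Rounds}\label{sec:protocol}
We first solve a weighted heavy hitters problem. The servers hold vectors
$x(j)\in\R^d_{\ge0}$ with sum $x$. Each coordinate $i\in[d]$ comes with a
function $f_i$, which is a positive multiple of $f$ known to everyone. Define
the total and local weights
\[
  W=\sum_if_i(x_i)\qquad\text{and}\qquad W_j=\sum_if_i(x_i(j)).
\]
By super-additivity, $\sum_jW_j\le W$. Fix positive integers $N$ and $R$, with
$R$ odd. Put $\tau=W/N$, and call $i$ \emph{heavy} if
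$f_i(x_i)>400\kappa\tau$. The goal is to learn $x_i$ for every heavy $i$.

\subsection*{Protocol Description}
Let $p_i(j)=Nf_i(x_i(j))/W_j$, with $p_i(j)=0$ if $W_j=0$.
\begin{enumerate}
\item \textbf{First round.} Server $j$ sends $W_j$. If $W_j>0$, it also draws
$R$ batches of $N$ independent samples, each equal to $i$ with probability
$p_i(j)/N$, and sends every sampled index $i$ together with $x_i(j)$. Different
servers sample independently.
\item \textbf{Estimation.} Let $\xi^r_i(j)$ be the number of times that $i$
occurs in batch $r$ of server $j$. The coordinator computes
\[
  X^r_i=\sum_{j:\,p_i(j)>0}\xi^r_i(j)\,\frac{x_i(j)}{p_i(j)}
  \qquad\text{and}\qquad
  \hat x_i=\max\Big(\tfrac14\median(X^1_i,\dots,X^R_i),\ v_i\Big),
\]
where $v_i$ is the largest value $x_i(j)$ it received, or $0$ if it received
none.
\item \textbf{Second round.} The coordinator announces the set $L$ of the
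$\min(N,d)$ coordinates with the largest $f_i(\hat x_i)$, breaking ties
arbitrarily. Each server $j$ returns $x_i(j)$ for all $i\in L$.
\end{enumerate}
The coordinator can compute $X_i^r$ because it knows $x_i(j)$, and hence
$p_i(j)$, whenever $\xi^r_i(j)>0$.

For the next three lemmas, fix a coordinate $i$ and abbreviate $y_j=x_i(j)$,
$p_j=p_i(j)$ and $\xi^r_j=\xi^r_i(j)$. The variables $\xi^r_j$ are independent
binomials with mean $p_j$ and variance at most $p_j$.

\subsection{No coordinate is overestimated}
\begin{lemma}\label{lem:upper}
With probability at least $1-e^{-R/8}$, we have $\hat x_i\le x_i$.
\end{lemma}
\begin{proof}
Always $v_i\le x_i$. Since $X_i^r\ge0$ and $\E X^r_i\le x_i$, Markov's
inequality gives $X^r_i\le4x_i$ with probability at least $3/4$. Apply
Fact~\ref{fact:median}.
\end{proof}

\subsection{Heavy coordinates have large estimates}
\begin{lemma}\label{lem:key}
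Suppose that $i$ is heavy, $t\ge\max_jy_j$ and $f_i(t)\le\tau$. Then
$\mu:=\sum_j\min(y_j,tp_j)\ge16t$.
\end{lemma}
\begin{proof}
Suppose that $\mu<16t$, and let $S=\{j:y_j>tp_j\}$. Since
$\mu=t\sum_{j\in S}p_j+\sum_{j\notin S}y_j$ and every $y_j$ is at most $t$,
\[
  \sum_{j\in S}p_j<16\qquad\text{and}\qquad
  \sum_{j\notin S}y_j\le ht,\quad\text{where }h=\min(16,\,s-|S|).
\]
So $x_i$ is at most the sum of $h$ copies of $t$ and the values $y_j$ for
$j\in S$. This sum has at most $s$ terms. By monotonicity, \eqref{eq:sqrt} and
the Cauchy--Schwarz inequality,
\[
  \sqrt{f_i(x_i)/\kappa}
  \le h\sqrt{f_i(t)}+\sum_{j\in S}\sqrt{f_i(y_j)}
  \le16\sqrt\tau+\sum_{j\in S}\sqrt{p_j}\sqrt{W_j/N}
  \le16\sqrt\tau+\sqrt{16\,W/N}=20\sqrt\tau.
\]
This contradicts the assumption that $i$ is heavy.
\end{proof}

\begin{lemma}\label{lem:lower}
If $i$ is heavy, then $f_i(\hat x_i)\ge\tau$ with probability at least
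$1-e^{-R/8}$.
\end{lemma}
\begin{proof}
As $i$ is heavy, $x_i$ and $\tau$ are positive. If $f_i(y_j)\ge\tau$ for some
$j$, then $p_j\ge1$. Server $j$ then samples $i$ at least once with probability
at least $1-e^{-R}$, in which case $\hat x_i\ge v_i\ge y_j$ and we are done.

Otherwise, start from $\max_jy_j$ and keep doubling. Since $f_i(x_i)\ge\tau$,
we reach a value $t\ge\max_jy_j$ with $f_i(t)<\tau\le f_i(2t)$. For each batch
$r$, consider the capped sum
\[
  Y^r=\sum_{j:\,p_j>0}\xi^r_j\min(y_j/p_j,\,t)\ \le\ X^r_i .
\]
Its mean is $\mu$, which is at least $16t$ by Lemma~\ref{lem:key}. Its variance
is at most $\sum_{j:\,p_j>0}p_j\min(y_j/p_j,t)^2\le t\mu$. By Chebyshev's
inequality,
\[
  \Pr[X^r_i<8t]\le\Pr[Y^r<\mu/2]\le4t/\mu\le1/4.
\]
By Fact~\ref{fact:median}, with probability at least $1-e^{-R/8}$ we have
$\hat x_i\ge2t$, and so $f_i(\hat x_i)\ge\tau$.
\end{proof}

\begin{theorem}\label{thm:heavy}
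The protocol above uses two rounds and $O(sNR)$ words, and the coordinator
learns $x_i$ for every $i\in L$. With probability at least $1-2de^{-R/8}$, the
set $L$ contains every heavy coordinate.
\end{theorem}
\begin{proof}
Only the last claim needs proof. With the stated probability, the conclusions
of Lemmas~\ref{lem:upper} and~\ref{lem:lower} hold for all coordinates at once.
If there is a heavy coordinate, then $\tau>0$. Since
$\sum_if_i(\hat x_i)\le W=N\tau$, at most $N$ coordinates have
$f_i(\hat x_i)\ge\tau$. All of them are in $L$, and they include the heavy
ones.
\end{proof}

\subsection{Approximating the sum}
\begin{theorem}\label{thm:main}
Let $f:\R_{\ge0}\to\R_{\ge0}$ be super-additive with $c_f[s]<\infty$, let
$n\ge2$, and let $0<\eps<1$. There is a two round protocol with shared
randomness that, for any inputs $x(1),\dots,x(s)\in\R^n_{\ge0}$, outputs a
$1\pm\eps$ approximation to $F=\sum_if(x_i)$ with probability at least $9/10$.
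It always uses $O(c_f[s]\log^2n/\eps^2)$ words, where the hidden constant is
absolute.
\end{theorem}
\begin{proof}
We may assume that $f$ is not identically zero and that $\eps\le1/2$. If
$n\le1/\eps^2$, the servers send their whole inputs, using
$sn\le c_f[s]/\eps^2$ words. Otherwise set
\[
  m=\lceil400/\eps^2\rceil,\qquad d=M=2mn,\qquad
  N=\lceil40000\,\kappa m\ln(eM)\rceil,
\]
and let $R$ be the least odd integer that is at least $8\ln(100d)$.

Each server replaces coordinate $i$ by $2m$ identical copies $(i,\ell)$. The
parties draw the numbers $u_{i,\ell}$ of Lemma~\ref{lem:scale} from the shared
randomness. They then run the protocol of Theorem~\ref{thm:heavy}, with fresh
randomness, using the functions $f_{i,\ell}=f/u_{i,\ell}$. The coordinator
learns the weights $w_{i,\ell}=f(x_i)/u_{i,\ell}$ for $(i,\ell)\in L$ and
outputs half of the $m$-th largest of them. As $\log d=O(\log n)$, the
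communication is $O(sNR)=O(c_f[s]\log^2n/\eps^2)$.

If $F=0$, the output is $0$. Otherwise apply Lemma~\ref{lem:scale} with
$a_i=f(x_i)$. With probability at least $47/50-1/50>9/10$, its conclusions hold
and $L$ contains every heavy coordinate. Let $w^*$ be the $m$-th largest of all
$d$ weights. By (b) and then (a),
\[
  400\kappa\tau=400\kappa W/N<F\le2(1-\eps)F\le w^*.
\]
So every coordinate of weight at least $w^*$ is heavy and belongs to $L$. The
output is therefore $w^*/2$, which lies in $[(1-\eps)F,(1+\eps)F]$ by (a).
\end{proof}

\begin{corollary}\label{cor:fk}
For every real $k\ge2$ and non-negative inputs, two rounds and
$O(s^{k-1}\log^2n/\eps^2)$ words suffice to approximate $F_k$ within
$1\pm\eps$ with probability at least $9/10$. The hidden constant does not
depend on $k$.
\end{corollary}
\begin{proof}
The function $y^k$ is super-additive. By convexity,
$(\sum_jy_j)^{k/2}\le s^{k/2-1}\sum_jy_j^{k/2}$, and squaring gives
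$c_f[s]\le s^{k-1}$.
\end{proof}

\subsection{Higher-Order Correlations}
In this problem, studied in \cite{KVW14,EKM24}, server $j$ holds a finite set
$V_j\subseteq\R^n_{\ge0}$. For a function $g:\R^k_{\ge0}\to\R_{\ge0}$, the
quantity to be approximated is
\begin{equation}\label{eq:corr}
  \sum_{i_1,\dots,i_k\text{ distinct}}
  f\Big(\sum_j\sum_{z\in V_j}g(z_{i_1},\dots,z_{i_k})\Big).
\end{equation}

\begin{corollary}\label{cor:corr}
For $f$ as in Theorem~\ref{thm:main}, two rounds and
$O(c_f[s]\,k^3\log^2n/\eps^2)$ words suffice to approximate \eqref{eq:corr}
within $1\pm\eps$ with probability at least $9/10$.
\end{corollary}
\begin{proof}
Server $j$ forms a vector indexed by $[n]^k$. Its entry is
$\sum_{z\in V_j}g(z_{i_1},\dots,z_{i_k})$ at a tuple of distinct indices and
$0$ elsewhere. Apply Theorem~\ref{thm:main} in dimension $n^k$, charging $O(k)$
words for each index.
\end{proof}

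\appendix
\section{From Words to Bits}\label{app:bits}
Suppose that each input entry is specified by $b$ bits. We show that
Theorem~\ref{thm:main} holds with words of $O(b+\log n)$ bits. Apart from
indices and input entries, the only numbers sent are the local weights $W_j$.

If $W_j=0$, the server says so with one bit. Otherwise let
$h_j=\max_if_i(x_i(j))$ and $W_j'=\lceil W_j/h_j\rceil h_j$, so that
$W_j\le W_j'\le2W_j$. The server describes $W'_j$ exactly by sending the index
that attains $h_j$, its input entry at that index, and the integer
$\lceil W_j/h_j\rceil\le d$. It now uses batches of $2N$ samples. Each sample
equals $i$ with probability $f_i(x_i(j))/W_j'$ and is blank with the remaining
probability. The coordinator accordingly uses $p_i(j)=2Nf_i(x_i(j))/W_j'$.

The proofs in Section~\ref{sec:protocol} use only two facts about the sampling.
The first is that, for fixed $i$, the $\xi^r_i(j)$ are independent binomials
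with means $p_i(j)$. The second is that $f_i(x_i(j))\le p_i(j)W_j/N$. Both
still hold, so the proofs apply unchanged.
\end{document}
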